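# Global Convergence of a Class of Conjugate Gradient Methods with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fatemi's truncated limited memory conjugate gradient methods are known to satisfy $\liminf\|g_k\|=0$ for a fixed memory size. The assumptions are standard Wolfe steps, bounded iterates, and an objective that is bounded below and has a Lipschitz gradient. Under the same assumptions, we let the memory size $m_k$ depend on the iteration. For a nondecreasing sequence $m_k$, we prove that convergence is guaranteed on all such problems if and only if $\sum_k(m_k+1)^{-2}=\infty$. Sufficiency comes with an iteration bound, and necessity is shown by examples in three variables. We also introduce a weight function for which the truncated method converges for every choice of memory sizes, including adaptive ones. With full memory and no truncation, this weight gives $\sum_k\|g_k\|^2<\infty$, and the iterates need not be assumed bounded.

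**Key words:** *conjugate gradient method, Dai-Liao family, variable memory, global convergence, Wolfe line search*

**Mathematics Subject Classification:** *90C52, 65K05, 90C26*

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
for a differentiable, possibly nonconvex, function $f$. With $g_k=\nabla f(x_k)$, a conjugate gradient method takes the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$
Throughout, $\alpha_k>0$ satisfies the standard Wolfe conditions
$$f(x_{k+1})-f(x_k)\le c_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2g_k^Td_k,\tag{1.3}$$
where $0<c_1<c_2<1$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Gilbert and Nocedal [10] showed that truncating the Polak-Ribière parameter from below gives $\liminf\|g_k\|=0$ when the directions are of sufficient descent. Their approach was adapted by Dai and Liao [5], by Hager and Zhang [11] for CG-DESCENT, and by Dai and Kou [4].

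Fatemi [8, 9] derived $\beta_k$ from a penalty problem. In [9] that problem contains the latest $m+1$ pairs $(s_i,y_i)$, and two weight functions $M_1$ and $M_2$ are proposed. The first gives a generalization of CG-DESCENT. The main result, [9, Theorem 4.4], is that both methods satisfy $\liminf\|g_k\|=0$ for each fixed $m$. (Its statement displays the untruncated parameter, but its proof treats the truncated one, and we read it in that sense.)

In the experiments of [9], performance improves as $m$ increases. It is therefore natural to ask whether the memory may grow, or be adapted, during a run. The proof in [9] does not cover this, because its constants depend on $m$. Other limited memory conjugate gradient methods [12, 15] use their memory to restore orthogonality, and varying memory has been studied for BFGS [14]. We know of no convergence theorem for the class of [9] with unbounded memory.

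Let $m_k$ be the memory size at iteration $k$. Under the assumptions of [9], recalled in Section 4, we prove the following.

(i) For $M_1$ and $M_2$, with $m_k$ nondecreasing, the truncated methods are guaranteed to converge if and only if
$$\sum_{k=0}^\infty\frac1{(m_k+1)^2}=\infty\tag{1.4}$$
(Theorems 4.3 and 5.1). Thus $m_k=\lfloor\sqrt{k\log k}\rfloor$ is safe, while $m_k=\lfloor\sqrt k\,\log k\rfloor$ and $m_k=k$ can fail.

(ii) For the new weight $M_3=(m_k+1)M_2$, the truncated method converges for all choices $0\le m_k\le k$ (Theorem 4.4).

(iii) For $M_3$ and $m_k=k$, the untruncated method satisfies $\sum\|g_k\|^2<\infty$, without the assumption of bounded iterates (Theorem 4.5).

Theorem 4.3 is quantitative. For fixed $m$ and the Dai-Kou truncation, it gives $\|g_k\|<\varepsilon$ within $O((m+1)^2\varepsilon^{-4})$ iterations. We do not claim that the exponent $4$ is optimal. Bounds of order $\varepsilon^{-2}$ are known for methods that enforce an angle condition by restarts or safeguards [2, 13]. The methods studied here enforce no such condition.

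Section 2 defines the variable memory class, and Section 3 treats the weight functions and the descent property. Section 4 contains the convergence theorems. Section 5 proves that (1.4) is necessary, and Section 6 concludes.

## 2 The Variable Memory Class

Let $m_k$ be integers with $0\le m_k\le k$. Fixed memory corresponds to $m_k=\min\{k,m\}$. Intervals of indices always consist of nonnegative integers. Put
$$W_k=[k-m_k,k],\qquad w_k=m_k+1,\qquad T_k=\sum_{i\in W_k}\|y_i\|^2,\qquad Y_k=\sum_{i\in W_k}(y_i^Td_k)^2.$$
For a weight $M>0$ and a number $t_k\ge0$, formula (2.4) of [9], applied to the window $W_k$, reads
$$\beta_k^\circ=\frac1{Y_k}\Bigg[\sum_{i\in W_k}(y_i^Tg_{k+1})(y_i^Td_k)-\frac{g_{k+1}^Td_k}{2M(1+t_k^2)}-\frac{t_k}{1+t_k^2}\sum_{i\in W_k}(s_i^Tg_{k+1})(y_i^Td_k)\Bigg].\tag{2.1}$$
We take (2.1) as a definition, so the extended secant equation used to derive it in [9] is not needed.

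The *untruncated* method uses $\beta_k=\beta_k^\circ$. The *truncated* method uses
$$\beta_k=\max\{\beta_k^\circ,\chi_k\},\tag{2.2}$$
where $\chi_k$ is computed from the available iterates, gradients and directions, and has two properties.

**p1.** There is a function $\kappa:(0,1]\to[1,\infty)$ such that $|\chi_k|\,\|d_k\|\le\kappa(\varepsilon)\|g_{k+1}\|$ whenever $\|g_k\|,\|g_{k+1}\|\ge\varepsilon$.

**p2.** There is $\eta\in(0,1)$ such that $\chi_kg_{k+1}^Td_k\le\eta\|g_{k+1}\|^2$ whenever $g_{k+1}^Td_k>0$.

Property p2 is taken from [9], and p1 follows from the requirement there that $|\chi_k|\|d_k\|$ be bounded. The choice $\chi_k=0$ and the Dai-Kou choice $\chi_k=\eta g_{k+1}^Td_k/\|d_k\|^2$ are admissible with $\kappa\equiv1$. The Hager-Zhang choice $\chi_k=-1/(\|d_k\|\min\{\eta,\|g_k\|\})$ is admissible with $\kappa(\varepsilon)=1/(\varepsilon\min\{\eta,\varepsilon\})$.

We assume that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. The analysis uses the normalized quantities
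$$u_k=\frac{d_k}{\|d_k\|},\qquad\theta_k=-g_k^Tu_k,\qquad q_k=g_{k+1}^Tu_k,\qquad\Gamma_k=\sum_{i\in W_k}(y_i^Tu_k)^2.$$
For a set $I$ of indices, let
$$\ell(I)=\sum_{i\in I}\|s_i\|,\qquad\theta(I)=\sum_{i\in I}\theta_i.$$

## 3 The Weight Functions and Descent Directions

Let $\gamma_1,\dots,\gamma_4>0$ satisfy $\frac{\gamma_1}4+\frac{\gamma_1}{2\gamma_2}<1$ and $\gamma_3+\gamma_4<1$. *Method 1* is (2.1) with
$$M_1=\frac{\gamma_1}{2\max\{w_kT_k,\ \gamma_2\|s_k\|\,\ell(W_k\setminus\{k\})\}},\qquad t_k=2M_1y_k^Ts_k.$$
*Methods 2 and 3* use, respectively,
$$M_2=\frac{2\gamma_3}{w_k(1+t_k^2)T_k},\qquad M_3=\frac{2\gamma_3}{(1+t_k^2)T_k},\qquad\text{with}\quad t_k=\min\Big\{\alpha_k,\frac{2\gamma_4y_k^Tu_k}{\ell(W_k)}\Big\}.$$
For fixed memory, Methods 1 and 2 are the methods of [9]. In this section and the next, $\alpha_k$ in the formula for $t_k$ may be replaced by any nonnegative number.

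All three parameters can be written as
$$\beta_k^\circ=\frac1{Y_k}\Bigg[\sum_{i\in W_k}(y_i^Tg_{k+1})(y_i^Td_k)-\mu_kg_{k+1}^Td_k-\frac{t_k}{1+t_k^2}\sum_{i\in W_k'}(s_i^Tg_{k+1})(y_i^Td_k)\Bigg],\tag{3.1}$$
with the data in the following table, which also defines constants $\lambda$ and $\gamma$. For Method 1, the term $i=k$ of the last sum in (2.1) has been merged with the middle term.

| Method | $\mu_k$ | $W_k'$ | $\lambda$ | $\gamma$ |
|---|---|---|---|---|
| 1 | $1/(2M_1)$ | $W_k\setminus\{k\}$ | $1/\gamma_1$ | $\gamma_1/(2\gamma_2)$ |
| 2 | $w_kT_k/(4\gamma_3)$ | $W_k$ | $1/(4\gamma_3)$ | $\gamma_4$ |
| 3 | $T_k/(4\gamma_3)$ | $W_k$ | $1/(4\gamma_3)$ | $\gamma_4$ |

In each case, if $y_k^Td_k>0$, then
$$\mu_k\ge\lambda T_k,\qquad0\le t_k\,\ell(W_k')\le2\gamma\,y_k^Tu_k,\qquad\frac1{4\lambda}+\gamma<1.\tag{3.2}$$
The lemmas of Sections 3 and 4 use only (3.1) and (3.2), and not the particular values of $\mu_k$ and $t_k$.

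**Lemma 3.1.** *Suppose that $y_k^Td_k>0$, and let $R_k=\sqrt{\mu_k/\Gamma_k}$. Then $R_k\ge\sqrt\lambda$ and*
$$\beta_k^\circ\|d_k\|=h_k-R_k^2q_k+\rho_k,\tag{3.3}$$
*where*
$$|h_k|\le\frac{R_k\|g_{k+1}\|}{\sqrt\lambda},\qquad|\rho_k|\le2\gamma\|g_{k+1}\|,\qquad\rho_kq_k\le\gamma\|g_{k+1}\|^2.$$

*Proof.* Write $g=g_{k+1}$ and $u=u_k$. By (3.1), identity (3.3) holds with
$$h_k=\frac1{\Gamma_k}\sum_{i\in W_k}(y_i^Tg)(y_i^Tu),\qquad\rho_k=-\frac{t_k}{(1+t_k^2)\Gamma_k}\sum_{i\in W_k'}(s_i^Tg)(y_i^Tu).$$
We have $0<\Gamma_k\le T_k\le\mu_k/\lambda$. This gives the bound on $R_k$ and, by the Cauchy-Schwarz inequality, the bound on $h_k$.

The product $(y_k^Tu)|y_i^Tu|$ is at most $\Gamma_k$ for all $i\in W_k$, and at most $\Gamma_k/2$ for $i\ne k$. By (3.2), it follows that $|\rho_k|\le2\gamma\|g\|$, and that the terms with $i\ne k$ contribute at most $\gamma\|g\|$ in absolute value. The term $i=k$, if present, is a nonpositive multiple of $q_k$. Since $|q_k|\le\|g\|$, the last inequality follows. □

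The next lemma gives sufficient descent, together with an angle estimate on which the convergence proofs rest.

**Lemma 3.2.** *Suppose that $y_k^Td_k>0$, and let $d^\circ=-g_{k+1}+\beta_k^\circ d_k$. There is $c>0$, depending only on $\lambda,\gamma,\eta$, such that*
$$-g_{k+1}^Td^\circ\ge\Big(1-\gamma-\frac1{4\lambda}\Big)\|g_{k+1}\|^2,\qquad\frac{-g_{k+1}^Td^\circ}{\|d^\circ\|}\ge c\,\frac{\|g_{k+1}\|}{R_k}.\tag{3.4}$$
*With or without truncation,*
$$-g_{k+1}^Td_{k+1}\ge c\|g_{k+1}\|^2.\tag{3.5}$$

*Proof.* Put $a=\|g_{k+1}\|$ and $b=R_k|q_k|$. By Lemma 3.1,
$$-g_{k+1}^Td^\circ\ge(1-\gamma)a^2-\frac{ab}{\sqrt\lambda}+b^2.$$
Minimizing over $b$ gives the first inequality in (3.4). By (3.2), this quadratic form is positive definite, so it is at least $c'(a+b)^2$ for some $c'>0$. Since $R_k\ge\sqrt\lambda$, we also have
$$\|d^\circ\|\le(1+2\gamma)a+\frac{R_ka}{\sqrt\lambda}+R_kb\le C'R_k(a+b).$$
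Here $c'$ and $C'$ depend only on $\lambda$ and $\gamma$. This proves the second inequality.

It remains to consider $\beta_k=\chi_k>\beta_k^\circ$. If $q_k\le0$, then $-g_{k+1}^Td_{k+1}\ge-g_{k+1}^Td^\circ$. If $q_k>0$, then p2 gives $-g_{k+1}^Td_{k+1}\ge(1-\eta)a^2$. □

In particular, the larger weight $M_3$ retains the descent constant $1-\gamma_3-\gamma_4$ obtained for $M_2$ in [9]. A Wolfe step along a descent direction has $y_k^Td_k>0$. By induction, all three methods are well defined and $\theta_k>0$.

## 4 Global Convergence

We use the following assumptions, which together are (A2)-(A4) of [9].

**(H1)** The function $f$ is bounded below, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**(H2)** The set of iterates has diameter at most $D<\infty$.

Unless stated otherwise, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L$, $D$, $f(x_0)-\inf f$, $c_1$, $c_2$, $\eta$ and $\gamma_1,\dots,\gamma_4$. Put $\sigma=1-c_2$.

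We begin with the Zoutendijk condition [17].

**Lemma 4.1.** *Under (H1),*
$$y_k^Tu_k\ge\sigma\theta_k,\qquad\sum_{k=0}^\infty\theta_k^2\le\frac{L(f(x_0)-\inf f)}{c_1\sigma}.\tag{4.1}$$

*Proof.* The first inequality is the second condition in (1.3). It implies $\|s_k\|\ge\sigma\theta_k/L$. Hence $f(x_k)-f(x_{k+1})\ge c_1\theta_k\|s_k\|\ge c_1\sigma\theta_k^2/L$, and we sum over $k$. □

In the next lemma, (4.3) is the direction-change estimate of Gilbert and Nocedal [10], in the form used in [4, 11]. Inequality (4.4) is a discrete version of the bound of Fáry and Chakerian [7, 1] for the length of a curve in terms of its total curvature.

**Lemma 4.2.** *Suppose that (H1) and (H2) hold for a truncated method. Let $\varepsilon\in(0,1]$, assume that $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, and put $\Lambda=\kappa(\varepsilon)/\varepsilon$. For $k<N$,*
$$\sqrt{\Gamma_k/\mu_k}\le C\Lambda\theta_{k+1},\tag{4.2}$$
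$$\|u_{k+1}-u_k\|\le C\Lambda\theta_{k+1}.\tag{4.3}$$
*For $0\le j\le k\le N$,*
$$\ell([0,k])\le C\big(1+\Lambda\,\theta([0,k])\big),\tag{4.4}$$
$$\theta([j,k])\le Ce^{C\Lambda\ell([j,k])}\sum_{i=j}^k|y_i^Tu_k|.\tag{4.5}$$

*Proof.* If $\beta_k=\beta_k^\circ$, then (4.2) follows from (3.4). Otherwise $\|d_{k+1}\|\le2\kappa(\varepsilon)\|g_{k+1}\|$, so (3.5) gives $\theta_{k+1}\ge c/\Lambda$. Since $R_k\ge\sqrt\lambda$, (4.2) holds again.

Write $d_{k+1}=v+bu_k$ with $b=\max\{\beta_k,0\}\|d_k\|$. By p1 and (2.2), $\|v\|\le2\kappa(\varepsilon)\|g_{k+1}\|$. Since $\big|\|d_{k+1}\|-b\big|\le\|v\|$, we obtain
$$\|d_{k+1}\|\,\|u_{k+1}-u_k\|\le2\|v\|.$$
Together with $\|d_{k+1}\|\theta_{k+1}\ge c\|g_{k+1}\|^2$, this proves (4.3).

Summation by parts gives
$$\ell([0,k])=\sum_{i=0}^ku_i^Ts_i=u_k^T(x_{k+1}-x_0)-\sum_{i=1}^k(u_i-u_{i-1})^T(x_i-x_0).$$
Now (4.4) follows from (H2) and (4.3).

Finally, put $\tau_i=\theta([i,k])$ and $\tau_{k+1}=0$. By (4.1) and (4.3),
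$$\sigma\theta_i\le y_i^Tu_i\le|y_i^Tu_k|+C\Lambda\|s_i\|\tau_{i+1}.$$
Thus $\tau_i\le(1+C\Lambda\|s_i\|)\tau_{i+1}+|y_i^Tu_k|/\sigma$. Iterating from $i=k$ down to $i=j$ proves (4.5). □

Our first theorem extends [9, Theorem 4.4] to growing memory and makes it quantitative.

**Theorem 4.3.** *Suppose that (H1) and (H2) hold for the truncated Method 1, 2 or 3, and that $m_k$ is nondecreasing. If $\varepsilon\in(0,1]$ and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, then*
$$S_N:=\sum_{k=0}^N\frac1{(m_k+1)^2}\le C\Big(\frac{\kappa(\varepsilon)}\varepsilon\Big)^4.\tag{4.6}$$
*Consequently, (1.4) implies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* We may assume $N\ge2$. Let $\Lambda=\kappa(\varepsilon)/\varepsilon\ge1$.

*Part I. (An estimate on one window)* For all three methods, $\mu_k\le Cw_k\ell(W_k)^2$. For $k<N$, (4.5), the Cauchy-Schwarz inequality and (4.2) give
$$\theta(W_k)\le Ce^{C\Lambda\ell(W_k)}\sqrt{w_k\Gamma_k}\le C\Lambda\ell(W_k)\,e^{C\Lambda\ell(W_k)}\,w_k\theta_{k+1}.$$
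For $x\ge0$ we have $Cxe^{Cx}\le\frac1{2e}e^{(2e+1)Cx}$. Hence there is a constant $C_1$ with
$$\theta_{k+1}\ge\frac2{w_k}\,e^{1-C_1\Lambda\ell(W_k)}\,\theta(W_k).\tag{4.7}$$

*Part II. (Blocks)* Set $k_0=0$, $n_0=1$, and define recursively
$$k_{j+1}=k_j+n_j,\qquad n_{j+1}=\lceil w_{k_{j+1}-1}/2\rceil,\qquad B_j=[k_j,k_{j+1}-1].$$
The lengths $n_j$ are nondecreasing, $B_0=\{0\}$ and $B_1=\{1\}$. Let $J\ge1$ be such that $N\in B_{J+1}$.

If $1\le j\le J$ and $k+1\in B_j$, then $2n_j-1\le w_k\le2n_{j+1}$. It follows that
$$B_{j-1}\subset W_k\subset I_j:=[k_j-2n_{j+1},\,k_{j+1}-1]\subset[0,N].$$
Summing (4.7) over these $n_j$ values of $k$ yields
$$\theta(B_j)\ge\frac{n_j}{n_{j+1}}\,e^{1-C_1\Lambda\ell(I_j)}\,\theta(B_{j-1}).$$
Put $z_j=\log\big(n_{j+1}\theta(B_j)/\theta_0\big)$, so that $z_0=0$. Taking logarithms, dividing by $n_{j+1}$ and summing, we get
$$\sum_{j=1}^J\frac1{n_{j+1}}\le\sum_{j=1}^J\frac{z_j-z_{j-1}}{n_{j+1}}+C_1\Lambda\sum_{j=1}^J\frac{\ell(I_j)}{n_{j+1}}.\tag{4.8}$$

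*Part III. (The three sums)* For $k\in B_{j+1}$ we have $w_k\ge n_{j+1}$. The left side of (4.8) is therefore at least $S_N-2$.

By (4.1), $\theta_k\le C$, while $\theta_0=\|g_0\|\ge\varepsilon$. Hence $z_j\le\log(C\Lambda n_{j+1}^2)$, and
$$\sum_{j=1}^J\frac{z_j-z_{j-1}}{n_{j+1}}=\sum_{j=1}^{J-1}z_j\Big(\frac1{n_{j+1}}-\frac1{n_{j+2}}\Big)+\frac{z_J}{n_{J+1}}\le\int_1^\infty\frac{\log(C\Lambda x^2)}{x^2}\,dx\le C\Lambda.$$

If $i\in I_j$ and $k\in B_{j+1}$, then $w_i\le2n_{j+1}$ and $1\le k-i\le4n_{j+1}$. For each fixed $i$, this gives
$$\sum_{j:\,i\in I_j}\frac1{n_{j+1}}=\sum_{j:\,i\in I_j}\ \sum_{k\in B_{j+1}}\frac1{n_{j+1}^2}\le\sum_{r\ge1}\frac{16}{\max\{w_i,r\}^2}\le\frac{32}{w_i}.$$
So the last sum in (4.8) is at most $32\sum_{i\le N}\|s_i\|/w_i$.

The sequence $(1/w_i)_{i\le N}$ is nonincreasing and starts at $1$. It is thus a convex combination of the indicator functions of the intervals $[0,k]$, $k\le N$. By (4.4), the Cauchy-Schwarz inequality and (4.1),
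$$\sum_{i\le N}\frac{\|s_i\|}{w_i}\le C\Big(1+\Lambda\sum_{i\le N}\frac{\theta_i}{w_i}\Big)\le C\big(1+\Lambda\sqrt{S_N}\big).$$
Substitution in (4.8) gives $S_N\le C\Lambda+C\Lambda^2\sqrt{S_N}$, which proves (4.6). If $\liminf\|g_k\|>0$, then (4.6) holds for one $\varepsilon$ and all $N$, so (1.4) fails. □

For fixed memory $m$, (4.6) gives $N+1\le C(m+1)^2(\kappa(\varepsilon)/\varepsilon)^4$.

Section 5 shows that (1.4) cannot be weakened for Methods 1 and 2. For Method 3, no condition on the memory is needed.

**Theorem 4.4.** *Suppose that (H1) and (H2) hold for the truncated Method 3. Then, for arbitrary memory sizes $0\le m_k\le k$,*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that $\|g_k\|\ge\varepsilon$ for all $k$, with $\varepsilon\in(0,1]$. In this proof, constants may depend on the whole run. By (4.1), $\theta_k\to0$. By (4.2),
$$\theta_{k+1}^2\ge c\,\Gamma_k/T_k.\tag{4.9}$$

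*Part I. (The case $\sum\theta_k<\infty$)* By (4.3) and (4.4), $u_k$ converges to a vector $u$ and $\sum\|s_k\|<\infty$. In particular, $T_k\le L^2\ell(W_k)^2$ is bounded, and (4.5) becomes
$$\theta([j,k])\le C\sum_{i=j}^k|y_i^Tu_k|\qquad(j\le k).\tag{4.10}$$
Applied to $W_k$, this gives $\min_{i\in W_k}\theta_i\le C\sqrt{\Gamma_k}$. By (4.9), there is $c_0>0$ such that
$$\theta_{k+1}\ge\frac{c_0}{\ell(W_k)}\min_{i\in W_k}\theta_i.\tag{4.11}$$

Fix $j$ with $\sum_{i\ge j}\|s_i\|\le c_0$. Since $\sum\|y_i\|<\infty$, we may let $k\to\infty$ in (4.10). We find an index $p\ge j$ with $y_p^Tu\ne0$.

If $p\in W_k$, then (4.9) gives $\theta_{k+1}\ge c|y_p^Tu_k|$. This can happen for only finitely many $k$. Hence $W_k\subset[j,k]$ for all large $k$, and (4.11) gives $\theta_{k+1}\ge\min_{j\le i\le k}\theta_i$. By induction, $\inf\theta_k>0$, which is a contradiction.

*Part II. (The case $\sum\theta_k=\infty$)* Let $\Theta_N=\theta([0,N])$. By (4.4), there is $A>0$ such that $\ell([0,N])\le A\Theta_N$ for all $N$. Call an index $i$ *regular* if $\|s_i\|\le4A\theta_i$. The other indices in $[0,N]$ contribute at most $\Theta_N/4$ to $\Theta_N$.

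Partition the unit sphere of $\mathbb R^n$ into finitely many cells, say $Q$, of diameter at most $\sigma/(8LA)$. If $i$ is regular and $u_i,u_k$ lie in the same cell, then
$$y_i^Tu_k\ge\sigma\theta_i-L\|s_i\|\,\|u_i-u_k\|\ge\sigma\theta_i/2.\tag{4.12}$$
Choose an integer $a_0$ with $QA\,2^{1-a_0}\le1/4$. For each cell and each integer $a\ge a_0$, form the *class* of regular indices $i$ for which $u_i$ lies in that cell and $4^{-a-1}<\theta_i\le4^{-a}$. We call $a$ the level of the class. All but finitely many regular indices belong to a class.

An index $k$ in a class $\mathcal C$ of level $a$ is called *sparse* if
$$\theta(\mathcal C\cap W_k)<2^{-a}\ell(W_k),$$
and *dense* otherwise.

We estimate the sparse indices by the covering argument familiar from the one-sided Hardy-Littlewood maximal inequality. Select the largest sparse index $k\le N$ of $\mathcal C$, then the largest one to the left of $W_k$, and so on. The selected windows are disjoint subsets of $[0,N]$, and they cover the sparse indices of $\mathcal C$ in $[0,N]$. These indices therefore contribute at most $2^{-a}\ell([0,N])\le2^{-a}A\Theta_N$ to $\Theta_N$. The total over all classes is at most $\Theta_N/4$. Hence the set $\mathcal G$ of dense indices satisfies
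$$\theta(\mathcal G\cap[0,N])\ge\Theta_N/2-C.\tag{4.13}$$

Let $k$ be dense, in a class $\mathcal C$ of level $a$. By (4.12),
$$\Gamma_k\ge\frac{\sigma^2}4\sum_{i\in\mathcal C\cap W_k}\theta_i^2\ge\frac{\sigma^2}{16}\,8^{-a}\ell(W_k)\ge\frac{\sigma^2}{16}\,\theta_k^{3/2}\ell(W_k).$$
Also $T_k\le L^2D\,\ell(W_k)$, so (4.9) gives $\theta_{k+1}\ge c\theta_k^{3/4}$. Since $\theta_k\to0$, we have $\theta_{k+1}\ge4\theta_k$ for all large $k\in\mathcal G$. By (4.13),
$$\Theta_{N+1}\ge2\Theta_N-C.$$
This is impossible, because $\Theta_N\to\infty$ and $\Theta_{N+1}-\Theta_N\to0$. □

If no pair is ever discarded, both the truncation and (H2) can be dropped, and the whole gradient sequence tends to zero.

**Theorem 4.5.** *Suppose that (H1) holds. The untruncated Method 3 with $m_k=k$ satisfies*
$$\sum_{k=0}^\infty\|g_k\|^2<\infty.$$
*In particular, $g_k\to0$ and $\min_{k\le N}\|g_k\|=o(N^{-1/2})$.*

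*Proof.* The gradients are bounded, since (H1) gives $\|g_k\|^2\le2L(f(x_k)-\inf f)$. Let $V$ be the span of all the vectors $y_i$, and choose $r$ such that $y_0,\dots,y_r$ span $V$. Every $g_k$, and hence every $u_k$, lies in $V+\mathbb Rg_0$.

We claim that $\liminf\Gamma_k>0$. Otherwise, along a subsequence, $\Gamma_k\to0$ and $u_k$ converges to a unit vector $u\in V+\mathbb Rg_0$. Since $\Gamma_k\ge\sum_{i\le r}(y_i^Tu_k)^2$ for $k\ge r$, the vector $u$ is orthogonal to $V$. Along the same subsequence,
$$g_0^Tu=g_k^Tu=-\theta_k+g_k^T(u-u_k)\to0.$$
Thus $u$ is orthogonal to $V+\mathbb Rg_0$. This contradiction proves the claim.

Put $G_k=\sum_{i\le k}\|g_i\|^2$, so that $T_{k-1}\le4G_k$. By (3.4) and the claim, $\theta_k^2\ge c\|g_k\|^2/G_k$ for all large $k$, where $c>0$ depends on the run. By (4.1), the series $\sum\|g_k\|^2/G_k$ converges.

We finish with the classical Abel-Dini argument. For $N>j$,
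$$\sum_{k=j+1}^N\frac{\|g_k\|^2}{G_k}\ge1-\frac{G_j}{G_N}.$$
If $G_N\to\infty$, every tail of the series would be at least $1$. Hence $G_N$ is bounded. The rate follows because $\sum_{N/2\le k\le N}\|g_k\|^2\to0$. □

**Remark 4.6.** Theorems 4.4 and 4.5 also hold for Methods 1 and 2 if every Wolfe step satisfies $g_{k+1}^Td_k=0$. The middle term of (3.1) then vanishes. We can replace $\mu_k$ there by $\lambda T_k$, keeping $t_k$, without changing the iterates or violating (3.2).

## 5 Sharpness of the Memory Condition

We now prove that (1.4) is necessary for the weights $M_1$ and $M_2$. This remains so for a strong Wolfe line search with any fixed positive tolerance.

**Theorem 5.1.** *Let $m_k$ be nondecreasing, with $0\le m_k\le k$ and $\sum(m_k+1)^{-2}<\infty$. Fix Method 1 or 2, a truncation rule that satisfies p1 and p2 with $\kappa,\eta$ independent of the problem, and constants $0<c_1<c_2<1$ and $0<\delta\le c_2$.*

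*There are a function $f:\mathbb R^3\to\mathbb R$, with Lipschitz gradient and bounded level sets, and a run of the truncated method on $f$ satisfying (1.3), such that*
$$|g_{k+1}^Td_k|\le\delta|g_k^Td_k|\qquad\text{and}\qquad\|g_k\|\ge\tfrac12\qquad\text{for all }k.$$

As in the counterexamples of Powell [16], Dai [3] and Diao [6], we prescribe the iterates and gradients first and interpolate afterwards. The mechanism here is the factor $w_k$ in $\mu_k$. It makes $R_k$ so large that a very small line search error $q_k$ controls the next direction through (3.3).

The first lemma provides the turning angles of the path.

**Lemma 5.2.** *For $m_k$ as in Theorem 5.1, there is a positive nonincreasing sequence $(\omega_k)_{k\ge1}$ such that $\sum\omega_k^2<\infty$, $w_k\omega_k\to\infty$, and $k^{3/5}\omega_k$ is nondecreasing.*

*Proof.* By Cauchy condensation, $\sum_r2^rw_{2^r}^{-2}<\infty$. Choose positive numbers $b_r\to\infty$ with $\sum_rb_r2^rw_{2^r}^{-2}<\infty$, and set
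$$\omega_k^2=\sum_{r\ge0}b_rw_{2^r}^{-2}\min\{1,(2^r/k)^{6/5}\}.$$
Both monotonicity properties hold term by term. Summability follows from $\sum_k\min\{1,(2^r/k)^{6/5}\}\le6\cdot2^r$. For $2^r\le k<2^{r+1}$, we have $w_k^2\omega_k^2\ge2^{-6/5}b_r$. □

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $x=(z,\zeta)$. Let $\mathbf n=(0,1)$ be the vertical unit vector and $P$ the horizontal projection. Let $\Delta(z)$ be the distance from $z$ to the real segment with endpoints $\pm2$.

Fix a smooth even function $\psi$, supported in $(-2,2)$, with $\psi(0)=1$ and $\psi(1)=-\frac12$. The gradient of $\Delta$ is Lipschitz on the set $\{\Delta\ge\frac14\}$. Using a cutoff, we can therefore fix a function $F$ with Lipschitz gradient which equals $\|x\|^2$ outside a ball and satisfies
$$F(z,\zeta)=\Delta(z)+\zeta\,\psi(\operatorname{Re}z)\quad\text{near }\{\tfrac12\le\Delta(z)\le1,\ |\zeta|\le1\}.$$

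In the rest of this section, $K$ is a large integer. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in $k\ge K$. The constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on $K$ or $k$.

**Lemma 5.3.** *For all large $K$ there are points $x_k$, $k\ge K$, with $\|x_k\|\le4$ and $1\le\|\nabla F(x_k)\|\le\sqrt2$, such that the following hold with $u_k=s_k/\|s_k\|$.*

*(a) There are $a_k>0$ with*
$$u_k-u_{k+1}=a_k\big(\nabla F(x_{k+1})+O(\omega_k)\big),\qquad\tfrac15-o(1)\le\frac{a_k\|\nabla F(x_{k+1})\|^2}{\omega_k}\le1+o(1).$$

*(b) $F(x_k)-F(x_{k+1})\ge\frac32\omega_k\|s_k\|$.*

*(c) $\mathbf n^Tu_K=0$, $|\mathbf n^Tu_k|\le\omega_k$, and $\|P(\nabla F(x_{k+1})-\nabla F(x_k))\|=O(\omega_k)$.*

*(d) Every interval of $p$ indices in $[K,k]$ contains at least $c\omega_kp-2$ indices $i$ with $\|\nabla F(x_{i+1})-\nabla F(x_i)\|\ge\frac32$.*

*(e) $\|x_{k'}-x_k\|\ge\omega_k/2$ for all $k'>k$.*

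*Proof.* The path is a spiral around the segment, made of half-laps. Define
$$K_0=K,\qquad N_j=\lceil\pi/\omega_{K_j}\rceil,\qquad K_{j+1}=K_j+N_j+4,\qquad\phi_j=\pi/N_j.$$
By Lemma 5.2, $N_j=O(K_j^{3/5})$, so $K_{j+1}/K_j=1+o(1)$. The monotonicity properties of $\omega_k$ then give
$$\phi_j=(1+o(1))\omega_k\quad(K_j\le k\le K_{j+1}),\qquad\sum_j\phi_j=O\Big(\sum_{k\ge K}\omega_k^2\Big)=o(1).$$
In particular, $\phi_{j+1}/\phi_j=1+o(1)$. Set $r_0=1$ and $r_{j+1}=r_j-(2\pi+8)\phi_j$, so that $r_j=1-o(1)$.

For even $j$, with $\phi=\phi_j$, half-lap $j$ consists of the *arc*
$$x_{K_j+l}=\big(2-\mathrm i(r_j-2l\phi^2)e^{\mathrm il\phi},\ 0\big),\qquad0\le l\le N_j,$$
followed by the *side*
$$x_{K_j+N_j+l}=\Big(2-l+\mathrm i\Big(r_j-2\pi\phi-\frac{16l+l^2}{10}\phi\Big),\ \zeta_l\Big),\qquad0\le l\le4.$$
Here $\zeta_2=\phi/10$ and the other $\zeta_l$ are zero. For odd $j$, use the same formulas and multiply the complex coordinate by $-1$. The definitions agree at common endpoints. By symmetry, it suffices to examine even $j$.

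At point $l$ of the arc, $\nabla F=(-\mathrm ie^{\mathrm il\phi},0)$. Step $l$ of the arc is horizontal and equals
$$e^{\mathrm i(l+1/2)\phi}\big[(2r_j-(4l+2)\phi^2)\sin(\phi/2)+2\mathrm i\phi^2\cos(\phi/2)\big].$$
Its length is $(1+o(1))\phi$, and its argument is $(l+\frac52+o(1))\phi$.

At point $l$ of the side, $\nabla F=(\mathrm i,\psi(2-l))$. The four steps of the side are
$$(-1-1.7\mathrm i\phi,\,0),\quad(-1-1.9\mathrm i\phi,\,0.1\phi),\quad(-1-2.1\mathrm i\phi,\,-0.1\phi),\quad(-1-2.3\mathrm i\phi,\,0),$$
and each has length $1+O(\phi^2)$.

The path turns horizontally through the angle $(1+o(1))\phi$ at an interior point of the arc, and through $(\frac15+o(1))\phi$ at each end of the side. At these points, the direction of $u_k-u_{k+1}$ differs from the unit vector $\nabla F(x_{k+1})$ by $O(\phi)$. So (a) holds with $a_k=\|u_k-u_{k+1}\|$. At the three interior points of the side, the displayed steps give $s_k-s_{k+1}=\frac\phi5\nabla F(x_{k+1})$. So (a) holds there with $a_k=\phi/5$.

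The function $F$ decreases by $2\phi^2$ on each step of the arc, and by $1.7\phi$, $1.8\phi$, $2.2\phi$, $2.3\phi$ on the steps of the side. This proves (b). Property (c) is read off from the formulas above.

The vertical component of $\nabla F$ changes by $\frac32$ on the second step of each side. Each half-lap that starts at an index at most $k$ has $O(1/\omega_k)$ steps. This proves (d).

For (e), note that $\Delta$ is $1$-Lipschitz and decreases along the sequence. If a side step occurs between $x_k$ and $x_{k'}$, the first such step belongs to the same half-lap as step $k$. Then $\Delta$ drops by at least $1.7\phi$. Otherwise the two points lie on one arc, with radii $1-o(1)$ and polar angles differing by a number in $[\phi,\pi]$. In both cases, their distance is at least $(1-o(1))\phi$. □

*Proof of Theorem 5.1.* Take the points of Lemma 5.3. We choose vectors $g_k$ for which the method generates the directions $u_k$, and then construct $f$.

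*Part I. (Reaching the spiral)* Let $v,v'$ be orthonormal vectors and let $H>2$, all to be specified. Put
$$x_k=x_K-10(K-k)v,\qquad g_k=-\delta^{k+1-K}v\quad(0\le k<K),\qquad g_K=Hv'.$$
For $k<K$, the vector $d_k$ is a multiple of $v$. By induction and (3.5), it is a positive multiple. The condition $|g_{k+1}^Td_k|\le\delta|g_k^Td_k|$ holds for these $k$.

The number
$$E=\Gamma_{K-1}=\sum_{i\in W_{K-1}}(y_i^Tv)^2\ge1$$
does not depend on $H$, $v$ or $v'$. The vector $g_K$ is orthogonal to all earlier steps and to $y_i$ for $i<K-1$, while $y_{K-1}=Hv'+v$. Hence (3.1) gives
$$\beta_{K-1}^\circ\|d_{K-1}\|=H^2/E.$$
Require $H>\kappa(\frac12)E$. By p1, the truncation is then inactive, and $d_K=-Hv'+(H^2/E)v$.

Define $\tau\in(0,\pi/4)$ by $\tan\tau=E/H$, and choose
$$v=\cos\tau\,u_K+\sin\tau\,\mathbf n,\qquad v'=\cos\tau\,\mathbf n-\sin\tau\,u_K.$$
Then
$$d_K=\frac H{\sin\tau}\,u_K,\qquad\theta_K=\|Pg_K\|=E\cos\tau\in[\tfrac12,E].$$
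We may still increase $H$ after $K$ has been fixed.

*Part II. (A lower bound for $R_k$)* For $k\ge K$, define
$$\nu_k=\frac{(u_k^Tu_{k+1})u_k-u_{k+1}}{a_k}.$$
This vector is orthogonal to $u_k$. By Lemma 5.3(a), $a_k$ is comparable to $\omega_k$ and $1-u_k^Tu_{k+1}=O(\omega_k^2)$. Hence $\nu_k=\nabla F(x_{k+1})+O(\omega_k)$. We shall take
$$g_{k+1}=\nu_k+q_ku_k,\qquad|q_k|\le\delta\omega_k/20.\tag{5.1}$$
For all such choices and large $K$,
$$g_{k+1}=\nabla F(x_{k+1})+O(\omega_{k+1}),\qquad\tfrac12\le\|g_{k+1}\|\le2.\tag{5.2}$$
Moreover, $\theta_{k+1}=a_k\|\nu_k\|^2-q_ku_k^Tu_{k+1}$, so Lemma 5.3(a) gives
$$\tfrac1{10}\omega_{k+1}\le\theta_{k+1}\le\tfrac{11}{10}\omega_{k+1}.\tag{5.3}$$
Together with $\theta_K\ge\frac12$, this shows that $|q_k|\le\delta\theta_k$ and $y_k^Tu_k=q_k+\theta_k>0$ for all $k\ge K$.

We claim that $H=H(K)$ can be chosen so that
$$\frac{\Gamma_k}{\omega_k^2w_kT_k}=o(1),\tag{5.4}$$
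uniformly over $k\ge K$ and over all choices in (5.1).

By Lemma 5.3(c), $(y_i^Tu_k)^2\le2\|Py_i\|^2+2\omega_k^2\|y_i\|^2$. By the same property and (5.2), $\|Py_i\|=O(\omega_i)$ for $i>K$. By Part I and (5.2), $\sum_{i\le K}\|Py_i\|^2$ has a bound that depends on $K$ but not on $H$. We have
$$\frac{\Gamma_k}{\omega_k^2w_kT_k}\le\frac2{w_k}+\frac{2\sum_{i\in W_k}\|Py_i\|^2}{\omega_k^2w_kT_k},\tag{5.5}$$
and $2/w_k=o(1)$. Lemma 5.3(d) and (5.2) give
$$T_k\ge c\,\omega_k\min\{w_k,k-K\}-2.\tag{5.6}$$

Suppose first that $K\notin W_k$. Then all indices of $W_k$ exceed $K$. Since $w_k\omega_k\to\infty$, (5.6) gives $T_k\ge c\omega_kw_k$ for large $K$.

- If $w_k\le k/2$, then $\omega_i\le2\omega_k$ on $W_k$. The last term in (5.5) is $O(1/(w_k\omega_k))=o(1)$.
- If $w_k>k/2$, its numerator is $O(1)$ and its denominator is at least $ck^2\omega_k^3\ge ck^{1/5}$. It is again $o(1)$.

Suppose next that $K\in W_k$, so that $w_k>k-K$. For fixed $K$, the numerator is bounded independently of $k$ and $H$. By (5.6), the denominator is at least $ck^{1/5}$ for $k\ge2K$. The last term in (5.5) is therefore at most $1/K$ for all $k$ beyond an index $K'$ that does not depend on $H$. For the finitely many $k\le K'$, we use $T_k\ge\|y_K\|^2\ge(H-2)^2$, and obtain the same bound by taking $H$ large. This proves (5.4).

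For Methods 1 and 2, we have $\mu_k\ge\lambda w_kT_k$. Hence (5.4) implies
$$\frac1{R_k\omega_k}=o(1).\tag{5.7}$$

*Part III. (Following the spiral)* Suppose that $k\ge K$, that $g_0,\dots,g_k$ have been chosen, and that $d_k$ is a positive multiple of $u_k$. This fixes $\alpha_k=\|s_k\|/\|d_k\|$. Regard $q=q_k$ in (5.1) as a variable, and put
$$\Phi(q)=\beta_k^\circ\|d_k\|-q-\frac{u_k^Tu_{k+1}}{a_k}.$$
The function $\Phi$ is continuous, because $y_k^Tu_k>0$ on the whole interval. By Lemma 3.1,
$$\Phi(q)=-R_k^2q+O(R_k+1/\omega_k),$$
where $R_k$ depends on $q$. By (5.7),
$$\frac{\Phi(q)}{R_k^2\omega_k}=-\frac q{\omega_k}+o(1).$$
For large $K$, the function $\Phi$ thus has opposite signs at $q=\pm\delta\omega_k/20$. Choose $q_k$ to be a zero of $\Phi$.

At this zero, $\beta_k^\circ\|d_k\|\ge c/\omega_k>2\kappa(\frac12)$ for large $K$. By p1 and (5.2), the truncation is inactive. Therefore
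$$d_{k+1}=-\nu_k-q_ku_k+\Big(q_k+\frac{u_k^Tu_{k+1}}{a_k}\Big)u_k=\frac{u_{k+1}}{a_k}.$$
All requirements on $K$ are uniform in $k$. We fix such a $K$, and the induction defines all the vectors $g_k$.

*Part IV. (The objective function)* Let $\Xi$ be a smooth function, supported in the open unit ball and equal to $1$ near the origin. Define
$$\tilde f(x)=F(x)+\sum_{k>K}\Xi\Big(\frac{5(x-x_k)}{\omega_k}\Big)\,\big(g_k-\nabla F(x_k)\big)^T(x-x_k).$$
By Lemma 5.3(e), the terms have disjoint supports. By (5.2), term $k$ is $O(\omega_k^2)$, its gradient is $O(\omega_k)$, and its Hessian is $O(1)$. The series therefore converges in $C^1$, and its partial sums have uniformly Lipschitz gradients. So $\nabla\tilde f$ is Lipschitz, and
$$\tilde f(x_k)=F(x_k),\qquad\nabla\tilde f(x_k)=g_k\qquad(k>K).$$
By Lemma 5.3(b) and (5.3), $\tilde f(x_k)-\tilde f(x_{k+1})\ge\theta_k\|s_k\|$ for $k>K$. This gives the first condition in (1.3) for these $k$.

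Each of $x_0,\dots,x_K$ has a neighborhood containing no other iterate. By adding finitely many smooth functions with compact support, we can prescribe the values and gradients at these points without changing the data at the others. Prescribe the gradients $g_0,\dots,g_K$. Choose the values at $x_K,x_{K-1},\dots,x_0$, in this order, large enough for the first condition in (1.3) to hold.

The resulting function $f$ has a Lipschitz gradient and equals $\|x\|^2$ outside a ball. By Parts I-III, $(x_k)$ is a run of the method on $f$, with $|g_{k+1}^Td_k|\le\delta|g_k^Td_k|$ and $\|g_k\|\ge\frac12$ for all $k$. Since $\delta\le c_2$, the second condition in (1.3) holds as well. □

## 6 Conclusions

Under (H1), (H2) and the standard Wolfe conditions, the two truncated methods of [9] with nondecreasing memory are guaranteed to converge exactly when $\sum(m_k+1)^{-2}=\infty$. The restriction comes from the factor $m_k+1$ in their weights, which amplifies line search errors.

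Removing that factor from $M_2$ preserves the descent constant and gives a truncated method that converges for arbitrary memory sizes. With full memory, its untruncated version has square summable gradients under (H1) alone. We have not tested the new weight numerically, and we leave open whether the failure in Theorem 5.1 can occur in two variables.
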